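# On the Stability of Minimal Problems in Sparse Random Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times n$ matrix of rank $r$ has $d=2rn-r^2$ degrees of freedom, and a minimal solver factorizes it from exactly $d$ entries. We determine how well conditioned these entries can be when they must be chosen inside a random mask with $D$ observations per row on average. Let $r\ge2$ be fixed, let $D\ge(\log n)^{4r}$, and let the factors consist of unit vectors spread over the sphere. With high probability, the best minimal subproblem has condition number of order $\log n/\log D$. The order stays the same with up to $r^2-1$ extra entries, and drops to a constant with exactly $r^2$. The lower bound comes from a deterministic inequality between condition number and girth, and applies to every exact solver. The upper bounds are existence results in which the choice of entries depends on the factors.

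## 1. Introduction

Let $X\in\mathbb R^{n\times n}$ have rank $r$, and write

$$X=U^TV,\qquad U=[u_1,\dots,u_n],\quad V=[v_1,\dots,v_n]\in\mathbb R^{r\times n}.\tag{1}$$

In structure from motion and related applications, only a small part of $X$ is measured. The factors are determined only up to an invertible $r\times r$ matrix, so the number of unknowns is

$$d=2rn-r^2.\tag{2}$$

Jiang, Oskarsson and Åström [11] study *minimal problems*, which are sets of $d$ entries that determine a general $X$ locally. They generate such problems by Henneberg-like extensions, solve several families of them, and factorize sparse noisy matrices by solving randomly drawn minimal subproblems. They also report that errors build up when a subproblem is large.

How far could better solvers, or better subproblems, reduce these errors? An exact solver inherits the condition number of its subproblem. We therefore ask for the smallest condition number among all subproblems of a given size. For a random mask with $D\ge(\log n)^{4r}$ entries per row on average, fixed $r\ge2$ and spread unit factors, the answer is as follows.

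| Entries used | Smallest condition number |
|---|---|
| $d,\ d+1,\ \dots,\ d+r^2-1$ | $\Theta(\log n/\log D)$ |
| $d+r^2$ | $\Theta(1)$ |

Thus, when $D=n^{o(1)}$, bounded noise amplification requires putting back exactly the $r^2$ entries that were subtracted in (2).

**Related work** The rank of the Jacobian of a completion problem is studied in [16, 12]. Its singular values are controlled in [6] for a whole random mask with at least a constant times $n\log n$ entries. In [5] a condition number for low-rank recovery is derived, and its dependence on oversampling is examined experimentally. The conditioning of minimal problems of fixed size is analysed in [7].

General row selection methods lose only a constant factor if they may keep $(1+\varepsilon)d$ weighted rows [3]. With $d+O(1)$ rows their guarantees lose a power of $n$ [2]. For distance constraints, [14] constructs well-conditioned frameworks of bounded degree with a linear number of redundant edges. We know of no earlier lower bound, growing with $n$, for the best minimal subproblem of a random mask in rank $r\ge2$.

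Several tools come from elsewhere. Counting dimensions on a covering space goes back to Atiyah [1], and our cutoff is familiar from proofs of the Alon–Boppana bound, see [10]. Clustered configurations and subdivided edges are used in [14]. Gadgets that perform linear arithmetic in structured systems appear in [13]. Lemma 5.2 adapts a standard method for embedding paths in random graphs, see for example [15].

The contributions are: (i) a lower bound in terms of girth for patterns with fewer than $d+r^2$ entries, (ii) subproblems of a random mask with $d+r^2$ entries and bounded condition number, and (iii) minimal subproblems of a sparse random mask that attain the lower bound up to a constant. We also show that sampling from the mask alone is very unlikely to find such subproblems for random factors.

## 2. Conditioning of index matrices

We identify an index matrix $W\in\{0,1\}^{n\times n}$ with a bipartite graph on the rows and columns, and write $|W|$ for its number of edges. Each vertex $z$ carries a vector $p_z$, namely $u_i$ for row $i$ and $v_j$ for column $j$. *All these vectors have unit length throughout.*

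A *motion* $x$ assigns a vector $x_z\in\mathbb R^r$ to each vertex. The Jacobian of the observed entries and its transpose are

$$(J_Wx)_{ij}=\langle x_i,v_j\rangle+\langle u_i,x_j\rangle,\qquad (J_W^T\omega)_z=\sum_{zw\in W}\omega_{zw}p_w .$$

The kernel of $J_W$ contains the *trivial motions* $x_i=Hu_i$, $x_j=-H^Tv_j$, where $H\in\mathbb R^{r\times r}$. We use the same notation for any bipartite graph whose vectors span $\mathbb R^r$ on each side.

**Definition 2.1.** For a graph $W$ on $N$ vertices, let $\sigma(W)$ be the $(rN-r^2)$-th largest singular value of $J_W$, or zero if there are fewer. The *condition number* is $\kappa(W)=1/\sigma(W)$.

Equivalently, $\kappa(W)$ is the least constant such that every motion $x$ is within distance $\kappa(W)\|J_Wx\|$ of a trivial motion. It is the worst-case first-order amplification of noise from the entries to the factors, modulo the choice of coordinates. If $\kappa(W)<\infty$, then $W$ is rigid in the sense of [11]. If in addition $|W|=rN-r^2$, then $W$ is minimal.

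We use two elementary facts. First, if all degrees are at most $\Delta$ and every $p_z$ moves by at most $\delta$, then

$$J_W\text{, and hence }\sigma(W)\text{, changes by at most }\sqrt{2\Delta}\,\delta.\tag{3}$$

Second, an $n\times n$ pattern with $|W|\le2rn$ has $\kappa(W)\ge1/2$, because $d\,\sigma(W)^2\le\|J_W\|_F^2=2|W|$ and $d\ge rn$.

**Definition 2.2.** The factors are *$\beta$-balanced* if $UU^T,VV^T\succeq\beta nI$. They are *$(\eta,\gamma)$-spread* if every unit vector is within distance $\eta$ of at least $\gamma n$ of the $u_i$ and at least $\gamma n$ of the $v_j$.

Spread factors with $\eta\le1/2$ are $\gamma/4$-balanced. For each $\eta>0$, independent uniform unit vectors are $(\eta,\gamma)$-spread for some $\gamma=\gamma(r,\eta)$, with probability tending to one.

Let $\Omega$ be a random mask that contains each entry independently with probability $\theta=D/n$, and put

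$$\kappa_k=\min\{\kappa(W):W\subseteq\Omega,\ |W|=d+k\}.$$

"With high probability" refers to $n\to\infty$ with $r,\beta,\gamma$ fixed. The letters $c,C$ denote positive constants depending only on $r$ and $\gamma$.

**Theorem 2.3.** *For every $r\ge2$ there is $\eta>0$ with the following property. Fix $\gamma>0$, let the factors be $(\eta,\gamma)$-spread and independent of $\Omega$, and let $(\log n)^{4r}\le D\le n$. With high probability,*

$$c\,\frac{\log n}{\log D}\le\kappa_k\le C\,\frac{\log n}{\log D}\quad(0\le k<r^2),\qquad \frac12\le\kappa_{r^2}\le C.$$

Adding entries cannot increase $\kappa$, so this follows from Corollary 3.2 and Theorems 4.1 and 5.3. Their proofs use three small lemmas.

**Lemma 2.4.** *If the factors are $\beta$-balanced and a motion $x\ne0$ is supported on at most $\beta n$ vertices, then $\sigma(W)\le\sqrt2\,\|J_Wx\|/\|x\|$.*

*Proof.* The trivial motion $t$ given by $H$ has $\|t_z\|\le\|H\|_F$ and $\|t\|^2\ge2\beta n\|H\|_F^2$. Hence $\langle x,t\rangle^2\le\|x\|^2\|t\|^2/2$. So $x$ is at distance at least $\|x\|/\sqrt2$ from the trivial motions. ∎

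A *Henneberg-1 extension* [11] adds a vertex with exactly $r$ edges.

**Lemma 2.5.** *Let $W'$ arise from $W$ by Henneberg-1 extensions, each attached to $r$ vertices of $W$ whose vectors form a matrix with least singular value at least $1/2$. If $W'$ has maximum degree $\Delta$, then $\kappa(W')\le2+(1+2\sqrt\Delta)\kappa(W)$.*

*Proof.* Let $y=J_{W'}x$. After subtracting a trivial motion, the part of $x$ on $W$ satisfies $\|x_{\rm old}\|\le\kappa(W)\|y\|$. Solving the $r$ equations at each new vertex gives $\|x_{\rm new}\|\le2(\|y\|+\sqrt\Delta\,\|x_{\rm old}\|)$. ∎

**Lemma 2.6.** *Let $A,B$ be fixed sets on opposite sides, with $\theta|B|\ge10\log n$. With probability $1-O(n^{-2})$, each vertex of $A$ can be assigned an $\Omega$-neighbour in $B$ so that no vertex is used more than $\lceil|A|/|B|\rceil$ times.*

*Proof.* Put $b=|B|$ and split $A$ into sets of size $b$, padding the last with dummy vertices that have independent random edges. If one of these sets has no perfect matching to $B$, Hall's theorem gives an empty rectangle with sides $s$ and $b+1-s$ for some $1\le s\le(b+1)/2$. This has probability at most $2\sum_{s\ge1}b^{2s}e^{-\theta sb/2}=O(n^{-3})$. ∎

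## 3. A lower bound for fewer than $d+r^2$ entries

A pattern with fewer than $2rn$ entries has more coordinates than equations. In a rigid pattern, the trivial motions account for the difference. The idea is that a tree-like neighbourhood cannot detect this, so it must carry a motion that nearly satisfies all the equations.

Given a partition of the vertices, let $W^*$ be the multigraph whose nodes are the parts and whose edges are the edges of $W$ between different parts. Two parallel edges count as a cycle. For the partition into singletons, $W^*=W$.

**Theorem 3.1.** *Let $r\ge1$, let the factors be $\beta$-balanced, and let $|W|<2rn$. Let $R\ge2$ be an integer. Suppose that for some partition, $W^*$ has no cycle of length less than $2R$, and the parts in any ball of radius $R$ in $W^*$ contain at most $\beta n$ vertices in total. Then*

$$\kappa(W)\ge\frac{R}{\pi\sqrt{2r}}.$$

*Proof.* We may assume $\sigma(W)>0$.

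*Step 1: assigning edges to vertices.* The matrix $J_W$ has rank $d$, so its row dependencies have dimension less than $r^2$. A subgraph on $m'\ge r$ rows and $n'\ge r$ columns has Jacobian rank at most $r(m'+n')-r^2$, as this bound holds for generic vectors. It therefore has at most $r(m'+n')$ edges. The same edge bound is obvious if $\min(m',n')<r$. By Hall's theorem, we can assign each edge to one of its endpoints so that each vertex receives at most $r$ edges.

*Step 2: an approximate motion on a cover.* Passing to a component of $W^*$ if necessary, assume that $W^*$ is connected and that $W$ has $N$ vertices and fewer than $rN$ edges. Take the universal covering tree of $W^*$. Replace each node by a copy of its part, including the internal edges, and each tree edge by a copy of the corresponding edge of $W$. This gives a covering graph of $W$. We lift the vectors and the assignment to it, and write $\tilde J$ for its Jacobian, a bounded operator between $\ell^2$ spaces.

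The deck group acts freely and preserves $\tilde J$. For an invariant operator on motions or on edge weights, let $\operatorname{Tr}$ be the sum of its diagonal entries over one lift of each vertex or edge. For invariant operators of finite range, $\operatorname{Tr}(AB)=\operatorname{Tr}(BA)$, since both sides sum the same terms over the orbits of pairs.

Choose $M>\|\tilde J\|^2$. Expanding the powers gives, for every $a\ge1$,

$$\operatorname{Tr}\big[(I-\tilde J^T\tilde J/M)^a\big]=\operatorname{Tr}\big[(I-\tilde J\tilde J^T/M)^a\big]+rN-|W|\ge1.$$

If $\tilde J$ were bounded below, the left side would tend to zero. So for every $\varepsilon>0$ there is $x\ne0$ in $\ell^2$ with $\|\tilde Jx\|\le\varepsilon\|x\|$.

*Step 3: localization.* Root the tree, and let $h(z)$ be the depth of the node containing $z$. Put $\psi(s)=\sin(\pi s/R)$ for integers $0\le s\le R$, and $\psi(s)=0$ otherwise. Then

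$$\sum_s\psi(s)^2=\frac R2,\qquad\sum_s(\psi(s+1)-\psi(s))^2=4\sin^2\!\Big(\frac\pi{2R}\Big)\frac R2\le\frac{\pi^2}{R^2}\cdot\frac R2 .$$

For $t\in\mathbb Z$ let $\varphi_t(z)=\psi(h(z)-t)$. If the edge $zw$ is assigned to $z$, then

$$(\tilde J(\varphi_tx))_{zw}=\varphi_t(w)(\tilde Jx)_{zw}+(\varphi_t(z)-\varphi_t(w))\langle x_z,p_w\rangle .$$

Since $|h(z)-h(w)|\le1$, Step 1 and the triangle inequality give

$$\sum_t\|\tilde J(\varphi_tx)\|^2\le\Big(\varepsilon+\frac{\pi\sqrt r}R\Big)^2\frac R2\|x\|^2=\Big(\varepsilon+\frac{\pi\sqrt r}R\Big)^2\sum_t\|\varphi_tx\|^2 .$$

The nodes of depth strictly between $t$ and $t+R$ form subtrees of height at most $R-2$, and no edge meets two of them. Both squared norms therefore split as sums over these subtrees. Hence one subtree carries a motion $x'\ne0$ with

$$\|\tilde Jx'\|\le(\varepsilon+\pi\sqrt r/R)\|x'\|.$$

*Step 4: projection.* This subtree and its neighbouring nodes lie within distance $R-1$ of its top node. By the girth assumption they project injectively to $W^*$. So $x'$ projects to a motion of $W$ with the same two norms, supported on at most $\beta n$ vertices. Apply Lemma 2.4 and let $\varepsilon\to0$. ∎

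**Corollary 3.2.** *Fix $r\ge1$ and $\beta>0$, and let $\log n\le D\le n$. With high probability, for all $\beta$-balanced factors and all $W\subseteq\Omega$ with $|W|<d+r^2$,*

$$\kappa(W)\ge c\,\frac{\log n}{\log D},$$

*where $c$ depends only on $r$.*

*Proof.* Let $R=\lfloor\log n/(10\log D)\rfloor$. If $R<2$, use $\kappa\ge1/2$. Assume $R\ge2$.

A graph with more edges than vertices contains a path together with two further edges among the vertices of the path. The expected number of these configurations in $\Omega$ with at most $6R$ vertices is at most

$$\sum_{s\le6R}2n^ss^4\theta^{s+1}\le2(6R)^5D^{6R+1}/n=o(1).$$

So with high probability there are none, and by Chernoff's bound all degrees are at most $6D$.

The cycles of length less than $2R$ are then vertex-disjoint. Take their vertex sets as parts, and make all other vertices singletons. Suppose $\Omega^*$ had a cycle of length less than $2R$. It cannot consist of singletons. If it passes through exactly one cycle part, it gives a short cycle with an ear attached. If it passes through more, it gives two short cycles joined by a path. In both cases we obtain a subgraph on at most $6R$ vertices with more edges than vertices, which is impossible.

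Degrees in $\Omega^*$ are at most $12RD\le D^2$ for large $n$. A ball of radius $R$ thus contains at most $4RD^{2R}=o(n)$ vertices. Both properties pass to $W^*$, and Theorem 3.1 applies. ∎

## 4. Stable problems with $d+r^2$ entries

With $2rn$ entries, the count in Step 2 gives nothing. We now show that the obstruction itself disappears. We use two published results.

* **Haagerup's inequality [8].** In the regular representation of a free group, a linear combination of reduced words of length $a$ has norm at most $a+1$ times the Euclidean norm of its coefficients.
* **Strong convergence [4].** Evaluate a fixed noncommutative polynomial at independent uniform $s\times s$ permutation matrices, and restrict it to vectors with zero sum. As $s\to\infty$, its norm converges in probability to the norm of the same polynomial in free generators, in the regular representation.

**Theorem 4.1.** *Let $r\ge2$ and let $\eta=\eta(r)$ be small enough. For fixed $(\eta,\gamma)$-spread factors and $C\log n\le D\le n$, with high probability $\Omega$ contains a pattern $W$ with exactly $2rn$ entries, degrees at most $C$, and $\kappa(W)\le C$.*

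*Proof.* *The pattern.* Let $Q$ consist of the labels $(k,t)$ with $2\le k\le r$ and $0\le t\le12$, where all $(k,0)$ and $(k,12)$ are identified to one label $0$. Put

$$q_{(k,t)}=\cos(\pi t/6)\,e_1+\sin(\pi t/6)\,e_k .$$

For $\rho=(k,t)\ne0$ let $\rho^\pm=(k,t\pm1)$. For $\rho=0$ take $k=2$, $\rho^+=(2,1)$ and $\rho^-=(2,11)$. Then

$$q_\rho=(q_{\rho^-}+q_{\rho^+})/\sqrt3.\tag{4}$$

The $r$ *parents* of $\rho$ are $\rho^-$, $\rho^+$ and the labels $(k',3)$ with $k'\ne k$. Their vectors form a basis.

Let $s=\lfloor\gamma n/(r|Q|)\rfloor$. Choose disjoint sets $A_\rho$ of $s$ rows with vectors within $\eta$ of $q_\rho$. Choose disjoint sets $B_{\rho,l}$, $1\le l\le r$, of $s$ columns with vectors within $\eta$ of $e_l$. Join $B_{\rho,l}$ by a perfect matching to $A_\rho$, and to $A_{\rho'}$ for each parent $\rho'$ of $\rho$.

Each matching is chosen uniformly among those contained in $\Omega$. If there is none, choose a uniform bijection instead; by Lemma 2.6, with high probability this never happens. The matchings occupy disjoint blocks of $\Omega$, so by symmetry they are independent uniform bijections. The resulting graph $W_0$ has $(r+1)|Q|s$ vertices and $r$ times as many edges.

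*Its condition number.* First replace the vectors by the corresponding $q_\rho$ and $e_l$. Let $y=J_{W_0}x$, fix $l$, and put $f(i)=\langle x_i,e_l\rangle$ on the rows. A row $i\in A_\rho$ is matched to a column $j\in B_{\rho,l}$, which has neighbours $i^\pm\in A_{\rho^\pm}$. By (4),

$$y_{ij}-\frac{y_{i^-j}+y_{i^+j}}{\sqrt3}=f(i)-\frac{f(i^-)+f(i^+)}{\sqrt3}=:((I-T)f)(i).$$

Hence $\|(I-T)f\|\le C\|y\|$. The block matrix $T$ is built from $2|Q|$ independent uniform permutation matrices. It preserves the space of functions constant on each $A_\rho$, and its orthogonal complement.

On the first space, $I-T$ is a fixed matrix. For a function in its kernel, the three-term recurrence gives $f(k,t)=f(0)\cos(\pi t/6)+c_k\sin(\pi t/6)$. The kernel therefore consists of the functions $\rho\mapsto\langle h,q_\rho\rangle$ with $h\in\mathbb R^r$.

Each block of $T^a$ is a sum of at most $2^a$ distinct words of length $a$, without inverses, each with coefficient $3^{-a/2}$. Fix $a$ with

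$$(a+1)(2/3)^{a/2}<1/(2|Q|).$$

By the two cited results, with high probability $\|T^a\|\le1/2$ on the second space. There $(I-T)^{-1}=(I+\dots+T^{a-1})(I-T^a)^{-1}$ has bounded norm.

It follows that $f$ is within $C\|y\|$ of a function $i\mapsto\langle h_l,p_i\rangle$. Subtract the trivial motion whose matrix has rows $h_l^T$. The row part of $x$ then has norm at most $C\|y\|$. So does the column part, because each column is adjacent to one of finitely many fixed bases. Thus $\kappa(W_0)$ is bounded in terms of $r$ alone. By (3), this remains true for the actual vectors if $\eta$ is small.

*The other vertices.* Using Lemma 2.6, join each remaining row to one column of every $B_{0,l}$. Join each remaining column to one row of each of $A_0,A_{(2,3)},\dots,A_{(r,3)}$. Degrees stay bounded, Lemma 2.5 applies, and the total number of entries is $2rn$. ∎

The assumption $r\ge2$ is needed. For $r=1$, the matrix $J_W^TJ_W$ is a graph Laplacian up to signs. A connected graph with $2n$ vertices, at most $2n$ edges and maximum degree $\Delta$ has a cut of at most two edges with at least $(2n-1)/\Delta$ vertices on each side. This forces $\kappa\ge c\sqrt{n/\Delta}$.

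## 5. Minimal problems that attain the bound

We first build an auxiliary minimal pattern with prescribed vectors. It has too many short cycles to fit in a sparse mask. We therefore replace its edges by paths in the mask, and show that $\kappa$ grows at most linearly with their length.

### 5.1. A template

**Lemma 5.1.** *For $r\ge2$ there is a finite set $\mathcal T$ of unit vectors, containing $e_1,\dots,e_r$, with the following property. For each $t\ge1$ there is a bipartite graph $\Gamma_t$ with vectors in $\mathcal T$, with $N\le C4^t$ vertices and $rN-r^2$ edges, whose degrees and condition number are at most $C=C(r)$. Each $e_l$ occurs on at least $4^t$ rows and $4^t$ columns.*

*Proof.* A *register* is a set of $r$ columns with vectors $e_1,\dots,e_r$. Its *value* under a motion is the matrix $H$ for which these columns move by $-H^Te_1,\dots,-H^Te_r$.

Take $r$ registers, possibly repeated, with values $H_1,\dots,H_r$, and an orthonormal basis $\xi_1,\dots,\xi_r$. For each $k$ add a row with vector $\xi_k$, joined to the $k$-th register. Then add a new register joined to these $r$ rows. All these steps are Henneberg-1 extensions. If $Jx$ vanishes on the new edges, the new value $H$ satisfies $H\xi_k=H_k\xi_k$ for all $k$.

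From two values $F,H$ we can thus form, for each $k$,

$$F'=H+(F-H)e_ke_k^T,\qquad F''=H+(F'-H)\xi\xi^T,$$

where $\xi=(e_k+e_{k'})/\sqrt2$ for some $k'\ne k$. Then $F''e_k=\frac12(F+H)e_k$. Combining these $r$ registers along the standard basis gives $(F+H)/2$. A binary tree of such gadgets averages $2^b$ registers, using finitely many vectors.

For each $k\ge0$ there is an 8-regular multigraph on $4^k$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ [10, Section 8]. A fixed power $A_k$ of its lazy walk matrix has norm at most $1/4$ on vectors with zero sum. It is doubly stochastic, and its entries are multiples of $2^{-b}$ for a fixed $b$.

Start with one isolated register as level $0$. For $k<t$, form level $k+1$ by making four registers for each row of $A_k$, each computing the corresponding average of level $k$. This defines $\Gamma_t$, and gives the stated counts and degree bound.

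Let $y=Jx$, and let $\mathbf H_k$ be the list of values on level $k$. Then

$$\mathbf H_{k+1}=P_k\mathbf H_k+\mathbf z_{k+1},\qquad\sum_k\|\mathbf z_k\|^2\le C\|y\|^2,$$

where $P_k$ consists of four stacked copies of $A_k$. Split $\mathbf H_k$ into its mean $\mu_k$ and a part $\mathbf H_k^\circ$ with zero sum. We have $\mathbf H_0^\circ=0$, and after subtracting a trivial motion, $\mu_t=0$. Moreover

$$\|\mathbf H^\circ_{k+1}\|\le\tfrac12\|\mathbf H^\circ_k\|+\|\mathbf z_{k+1}\|,\qquad2^k\|\mu_k\|\le\tfrac12\big(2^{k+1}\|\mu_{k+1}\|+\|\mathbf z_{k+1}\|\big).$$

Taking Euclidean norms over $k$ gives $\sum_k\|\mathbf H_k\|^2\le C\|y\|^2$. The motion inside each gadget is a fixed linear function of its input values and of $y$ on its edges. Hence $\|x\|\le C\|y\|$. ∎

### 5.2. Paths in the mask

From now on $D\ge(\log n)^{4r}$, and

$$\lambda=\lceil\sqrt D\,\rceil,\qquad\ell=\lceil\log n/\log\lambda\rceil,\qquad L=4\ell+2.$$

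Thus $L\le C\log n/\log D$, and $L\le\log n$ for large $n$.

We use **Haxell's theorem [9]**. Consider finitely many families of nonempty sets of size at most $L$. Suppose that for every nonempty collection $I$ of these families and every set $Z$ with $|Z|\le(2L-1)(|I|-1)$, some member of a family in $I$ avoids $Z$. Then there are pairwise disjoint sets, one from each family.

**Lemma 5.2.** *Fix a set $Y$ of $M$ rows and a set $Y'$ of $M$ columns, with $\theta M\ge\lambda\log n$. Fix at most $M/(10L)$ row–column pairs outside these sets, with each vertex in at most $\Delta=O(1)$ pairs. With probability $1-O(1/n)$, the pairs are joined in $\Omega$ by paths of length at most $L$ whose interiors are disjoint nonempty subsets of $Y\cup Y'$.*

*Proof.* We first show that every set $S$ of rows has at least

$$\tfrac34M\min(\theta|S|/3,\,1)\tag{5}$$

neighbours in $Y'$, and likewise for columns and $Y$. It suffices to treat $|S|\le\lceil3/\theta\rceil$. The expected number is at least $0.95M\min(\theta|S|/3,1)$. By Chernoff's bound, the failure probability is at most $e^{-c\theta M|S|}\le n^{-2|S|}$. A union bound gives (5) with probability $1-O(1/n)$.

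Let $I$ be a nonempty set of pairs, and let $|Z|\le2L|I|\le M/5$. Consider only walks whose vertices after the first lie in $(Y\cup Y')\setminus Z$. Call an endpoint *good* if such walks of length at most $2\ell+1$ from it reach more than half of $Y$. A pair with two good endpoints is joined by a suitable path whose interior avoids $Z$. By Haxell's theorem, it suffices to find such a pair in $I$.

If there is none, then one side contains a set $S$ of at least $|I|/(2\Delta)$ bad endpoints, so $|Z|\le4\Delta L|S|$. Put $s_0=\min(|S|,M/(2\lambda))$. We claim that every one-sided set $E$ with $|E|\ge s_0$ has at least

$$\min(\lambda|E|,\,0.55M)\tag{6}$$

neighbours in $(Y\cup Y')\setminus Z$. If $\theta|E|\ge3$, subtract $M/5$ from (5). Otherwise $|E|<M/(2\lambda)$, so $|E|\ge|S|$, and (5) leaves at least $(\theta M/4-4\Delta L)|E|\ge\lambda|E|$ neighbours.

Suppose a subset of $S$ reaches at least $s_0$ vertices by walks of length exactly $a$. By (6) it reaches at least $\lambda s_0$ vertices at length $a+1$. Split it into $\lambda$ nearly equal parts; one part reaches at least $s_0$ vertices at that length. Starting from $S$ and $a=0$, after $\ell$ steps we are left with a single vertex. By (6), after $\ell$ further steps this vertex reaches at least $0.55M$ vertices. After one more step if necessary, it reaches that many in $Y$. So it is good, a contradiction. ∎

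### 5.3. Embedding the template

**Theorem 5.3.** *Let $r\ge2$ and let $\eta=\eta(r)$ be small enough. For fixed $(\eta,\gamma)$-spread factors and $(\log n)^{4r}\le D\le n$, with high probability $\Omega$ contains a minimal index matrix $W$ with degrees at most $C$ and*

$$\kappa(W)\le C\,\frac{\log n}{\log D}.$$

*Proof.* We use a small constant $\varepsilon=\varepsilon(r,\gamma)$ and a scale $\delta=c_0/L$. The constant $c_0$ is chosen last, and the constants $c,C$ in the construction do not depend on it.

*Groups.* Partition the sphere into $K=O(\delta^{1-r})$ cells of diameter at most $\delta$, and let $g=\lfloor\gamma n/(2K)\rfloor$. Take $\eta$ so small that the $\eta$-balls around the points of $\mathcal T$ are disjoint. For $\tau\in\mathcal T$, at least $2Kg$ rows have vectors within $\eta$ of $\tau$. Discarding fewer than $g$ per cell, we find among them $K$ disjoint *groups* of $g$ rows, each lying in one cell. Label them $(\tau,1),\dots,(\tau,K)$ and call $\tau$ their *type*. Do the same for the columns.

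*The pattern.* Let $\Gamma=\Gamma_t$, where $t$ is maximal with $4^t\le\varepsilon n/L$, and put $h=\lfloor4^t/K\rfloor$. We build a graph $W_0$ from four ingredients.

1. **Gates.** Place the vertices of $\Gamma$ at distinct members of groups of the same side and type, distributed as evenly as possible. Each group contains at most $C\varepsilon n/(KL)$ gates. Each group of type $e_l$ contains at least $h$.

2. **Wires.** Replace each edge $ij$ of $\Gamma$ by a path of length at most $L$. Its rows lie in the group of $i$ and its columns in the group of $j$.

3. **Tails.** For each group $G=(\tau,\alpha)$ and each $l\le r$, let $G'$ be the group $(e_l,\alpha)$ on the opposite side. From each of $h$ gates in $G'$, grow a path with $L$ new vertices, alternately in $G$ and $G'$. Let $B(G,l)$ be the set of new vertices in $G'$. Its size is $hL/2\ge c\varepsilon n/K$.

4. **Braces.** Let $z\in G$ be a vertex of a wire or tail, other than a gate. Its path neighbours lie in one group, of type $\tau'$ say. Choose $l_0$ maximizing $|\tau'_{l_0}|$. For each $l\ne l_0$, the vertex $z$ sends one edge to $B(G,l)$.

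The wires and tails are to be disjoint except at gates.

*Existence in $\Omega$.* Before exposing $\Omega$, fix the gates and reserve $L$ layers of size $h$ for each family of tails. This fixes the sets $B(G,l)$. For every row group and column group, with $m$ wires between them, also reserve in each of the two groups a set of size

$$M=10Lm+\lfloor g/(2|\mathcal T|K)\rfloor .$$

In total we reserve at most $g/2+C\varepsilon n/K$ vertices per group. For small $\varepsilon$, all reserved sets can therefore be disjoint.

Both $\theta h$ and $\theta M$ are at least $c'D/L^{2r-2}$, where $c'$ may depend on $c_0$. This exceeds $\lambda\log n$ for large $n$. Lemma 5.2 supplies the wires. Lemma 2.6 supplies perfect matchings between consecutive layers of the tails. Applied to $G$ and $B(G,l)$, it also supplies braces with at most $C/\varepsilon$ received per vertex. The number of applications is polylogarithmic, so with high probability all succeed. The maximum degree $\Delta$ of $W_0$ is bounded independently of $c_0$.

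Compared with $\Gamma$, each vertex other than a gate adds one path edge and $r-1$ braces. So if $W_0$ has $N_0$ vertices, it has $rN_0-r^2$ edges, for now counted with multiplicity.

*The estimate.* Round all vectors in each group to the vector of one of its members. Let $\omega$ be any edge weights and put $f=J_{W_0}^T\omega$, using the rounded vectors. We claim that

$$\|\omega\|\le C_1L\|f\|,\tag{7}$$

with $C_1$ independent of $c_0$.

Let $z$ be a vertex other than a gate. Its path neighbours, and all vertices that send braces to it, lie in one group and so have the same rounded vector. This vector and the vectors at the far ends of the $r-1$ braces sent by $z$ are within $\eta$ of the basis $\{\tau'\}\cup\{e_l:l\ne l_0\}$. For small $\eta$ they form a basis in which the coefficients of $f_z$ are at most $C\|f_z\|$.

Of these coefficients, $r-1$ are the weights of the braces sent by $z$. The last is $s_z$ plus the weights of the braces received by $z$, where $s_z$ denotes the sum of $\omega$ over the path edges at $z$. Since degrees are bounded,

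$$\|\omega|_{\rm braces}\|+\|s\|\le C\|f\|.\tag{8}$$

For a wire $P$, let $\bar\omega_P$ be the weight of its first edge. For a tail put $\bar\omega_P=0$. Let $s_P$ be the restriction of $s$ to $P$. Take alternating sums of $s$ along the path, starting from the first edge of a wire or from the free end of a tail. For every edge $e$ of $P$ this gives, with a suitable sign,

$$|\omega_e\mp\bar\omega_P|\le\sqrt L\,\|s_P\|.\tag{9}$$

A wire has odd length, so both of its end edges are compared with $+\bar\omega_P$.

Gates meet no braces. By (9), the restriction of $f$ to the gates thus differs from $J_\Gamma^T\bar\omega$ by at most $C\sqrt L\|s\|$, where $\Gamma$ carries the rounded vectors. These are within $\eta$ of the template vectors. Since $\Gamma$ has the minimal number of edges, Lemma 5.1 and (3) give $\|J_\Gamma^T\bar\omega\|\ge c\|\bar\omega\|$. Hence $\|\bar\omega\|\le C\sqrt L\|f\|$. Using (9) again,

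$$\|\omega|_{\rm paths}\|^2\le\sum_PL\big(|\bar\omega_P|+\sqrt L\|s_P\|\big)^2\le CL^2\|f\|^2 .$$

Together with (8), this proves (7).

Now take $c_0=1/(2C_1\sqrt{2\Delta})$. By (3), the actual vectors satisfy $\|\omega\|\le2C_1L\|J_{W_0}^T\omega\|$. The rows of $J_{W_0}$ are therefore independent, so no edge is repeated. By the edge count, $\kappa(W_0)\le2C_1L$.

*The other vertices.* For each $l$, the sets $B(G,l)$ contain at least $c\varepsilon n$ vertices on each side, all with vectors within $\eta$ of $e_l$. Use Lemma 2.6 to join every vertex outside $W_0$ to one such vertex for each $l$. The resulting $W$ has $d$ entries and bounded degrees, and Lemma 2.5 gives $\kappa(W)\le CL$. ∎

## 6. Random sampling of subproblems

The constructions above use the factors to choose the entries. A sampler that looks only at the mask does much worse.

**Proposition 6.1.** *Let $r\ge2$ and let the $u_i,v_j$ be independent uniform unit vectors. Fix $W$ with $|W|\le2rn$ and maximum degree $\Delta$, and let $T\ge1$. The probability that the factors are $1/(2r)$-balanced and $\kappa(W)\le T$ is at most $\exp(-cn/(\Delta T^{r+1}))$, for large $n$.*

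*Proof.* If a vertex has degree less than $r$, Lemma 2.4 gives $\kappa=\infty$. Otherwise, since the average degree is at most $2r$, at least $2n/(r+1)$ vertices have degree at most $2r$. Greedily choose at least $cn/\Delta$ of them with disjoint neighbourhoods.

For a chosen vertex $z$, let $\nu$ be a unit vector orthogonal to the vectors of its first $r-1$ neighbours. With probability at least $cT^{-(r+1)}$, each of its other neighbours $w$ satisfies $|\langle\nu,p_w\rangle|\le1/(2T\sqrt{r+1})$. Lemma 2.4, applied to the motion equal to $\nu$ at $z$ and zero elsewhere, then gives $\kappa>T$ for balanced factors. These events are independent for different chosen vertices. ∎

Such factors are $1/(2r)$-balanced with high probability. Suppose $D\ge\log n$ is polylogarithmic, and draw up to $e^{\sqrt n}$ minimal subproblems using only $\Omega$. By a union bound, with high probability every one of them has $\kappa>n^{1/(3r+3)}$.

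## 7. Conclusion

For fixed $r\ge2$, spread unit factors and random masks with $D\ge(\log n)^{4r}$, the best minimal subproblem amplifies noise by a factor of order $\log n/\log D$. No enlargement of the family of exact minimal solvers in [11] can improve on this order. When $D=n^{o(1)}$, exactly $r^2$ extra entries are necessary and sufficient for a bounded factor.

The analysis is first-order and worst-case in the noise, and the constants in the upper bounds are large. We have not given an efficient way to select or solve the good subproblems from the measurements alone. It also remains open whether minimal problems attain the lower bound when $D$ is between a constant times $\log n$ and $(\log n)^{4r}$.

## References

[1] M. F. Atiyah. Elliptic operators, discrete groups and von Neumann algebras. *Astérisque*, 32–33, 1976.

[2] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34(4), 2013.

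[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

[4] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.*, 190(3), 2019.

[5] P. Breiding and N. Vannieuwenhoven. Sensitivity of low-rank matrix recovery. arXiv:2103.00531, 2021.

[6] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9, 2009.

[7] H. Fan, J. Kileel, and B. Kimia. On the instability of relative pose estimation and RANSAC's role. In *CVPR*, 2022.

[8] U. Haagerup. An example of a non nuclear C*-algebra, which has the metric approximation property. *Invent. Math.*, 50, 1979.

[9] P. E. Haxell. A condition for matchability in hypergraphs. *Graphs Combin.*, 11, 1995.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4), 2006.

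[11] F. Jiang, M. Oskarsson, and K. Åström. On the minimal problems of low-rank matrix factorization. In *CVPR*, 2015.

[12] F. J. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 16, 2015.

[13] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

[14] A. Lew, E. Nevo, Y. Peled, and O. E. Raz. Rigidity expander graphs. *Combinatorica*, 45, 2025.

[15] R. Montgomery. Spanning trees in random graphs. *Adv. Math.*, 356, 2019.

[16] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 31(4), 2010.
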